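\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\LOCAL}{\mathcal{LOCAL}}
\newcommand{\cP}{\mathcal{P}}

\title{Distributed Maximal Matching in $O(\log^* n)$ Rounds\\ in Graphs of Bounded Neighborhood Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The neighborhood independence of a graph is the largest number of pairwise non-adjacent neighbors of one vertex. Barenboim and Oren showed that when this parameter is constant, a constant number of rounds suffices to approximate Backup Placement, a relaxation of matching in which several vertices may choose the same partner. For Maximal Matching itself, the best known deterministic bound in these graphs was $O(\log\Delta+\log^* n)$, which is logarithmic in dense networks.

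We prove that, for every constant $c$, a maximal matching of a graph with neighborhood independence at most $c$ can be computed \emph{deterministically in $O(\log^* n)$ rounds} of the $\LOCAL$ model, whatever the degrees are. For $c\ge 2$ this is optimal, even among randomized algorithms. The vertices know only $c$ and the range of the IDs. They are given no geometric representation and no cover by cliques.

The result follows from a more general one. For constants $c$ and $r$, in $O(\log^* n)$ rounds one can remove disjoint $r$-cliques from such a graph so that the rest has constant degree. In the same graphs and the same time, this gives a maximal packing of any fixed connected subgraph, and a maximal matching within a factor $1+\epsilon$ of the maximum, for any fixed $\epsilon>0$.
\end{abstract}

\section{Introduction}

In the Maximal Matching problem, the vertices of a network $G=(V,E)$ must form disjoint adjacent pairs, so that no two unpaired vertices are adjacent. We study it in graphs of \emph{neighborhood independence} at most $c$, that is, graphs in which no vertex has $c+1$ pairwise non-adjacent neighbors. For constant $c$, this family includes claw-free graphs, line graphs of hypergraphs of bounded rank, unit disk graphs, and graphs of bounded growth or bounded diversity. The maximum degree $\Delta$ may be as large as $n-1$.

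Two examples show what makes the problem easy or hard. In a line graph, every vertex lies in two natural cliques. Let it call one of them first and the other second. Pair up vertices that have the same first clique, and then pair up the remaining vertices that have the same second clique. Each clique is left with at most two vertices, so the remaining degree is at most $2$. In a power of a cycle, on the other hand, each vertex lies in many maximal cliques that slide along the cycle, and choosing among them requires symmetry breaking. A general graph of bounded neighborhood independence mixes the two behaviors. Moreover, its neighborhoods need not be unions of few cliques at all: a neighborhood may be the complement of a triangle-free graph of huge chromatic number.

Barenboim and Oren \cite{BO1} approached these graphs through Backup Placement \cite{HKPR}, in which each vertex chooses a neighbor and no vertex should be chosen too often. They obtained a constant approximation in $O(1)$ rounds. They also drew attention to a contrast. For backup placement, bounded neighborhood independence is as good as bounded growth. For Maximal Independent Set (MIS) it is provably worse: the complexity is $\Theta(\log^* n)$ under bounded growth \cite{Lin,SW}, but line graphs require $\Omega(\sqrt{\log n/\log\log n})$ rounds \cite{KMW}, and $\Omega(\log n/\log\log n)$ rounds deterministically \cite{BBH}. Maximal matching, the problem that backup placement relaxes, was left between $\Omega(\log^* n)$ and $O(\log n)$. Does it behave like backup placement or like MIS?

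We settle this question in the $\LOCAL$ model. \emph{For every constant $c\ge2$, the complexity of maximal matching in graphs of neighborhood independence at most $c$ is $\Theta(\log^* n)$} (Theorems \ref{thm:main} and \ref{thm:lower}). The upper bound is deterministic, and the lower bound holds for randomized algorithms too. Thus, in this family, passing from a constant load to a maximal matching costs no more than coloring a cycle. Table \ref{tab} places the result among the known bounds.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
 & Bounded growth & Constant neighborhood independence & General graphs\\
\hline
MIS & $\Theta(\log^* n)$ \cite{Lin,SW} & $\Omega(\frac{\log n}{\log\log n})$ \cite{BBH} & $\Omega(\frac{\log n}{\log\log n})$ \cite{BBH}\\
\hline
Maximal & $\Theta(\log^* n)$ \cite{Lin,SW} & $O(\log\Delta+\log^* n)$ \cite{BM} & $\Omega(\frac{\log n}{\log\log n})$ \cite{BBH}\\
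Matching & & $\Theta(\log^* n)$ \textbf{This paper} & $O(\log n\log^2\log n)$ \cite{BLS}\\
\hline
\end{tabular}
\caption{Deterministic round complexities in the $\LOCAL$ model.}
\label{tab}
\end{table}

The fastest earlier deterministic algorithm that we know for this family is that of Barenboim and Maimon \cite{BM}, with $O(\log\Delta+\log^* n)$ rounds (see also the accounts in \cite{BO1,BO2}). In $O(\log^* n)$ rounds, approximations of a \emph{maximum} matching were known: a factor $2+\epsilon$ deterministically \cite{BO2}, and a factor $1+\epsilon$ with randomization \cite{MS}. Such algorithms may neglect a small fraction of the network, whereas maximality must hold at every edge. For general graphs, Brandt, Latypov and Schneider \cite{BLS} recently came within a $\mathrm{poly}(\log\log n)$ factor of the lower bound of \cite{BBH}. That lower bound also shows that our restriction on $c$ cannot be dropped.

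Our method applies beyond matchings. For constants $c$ and $r$, it removes disjoint $r$-cliques from a graph of neighborhood independence at most $c$. The remaining degree is polylogarithmic after $O(1)$ rounds, and constant after $O(\log^* n)$ rounds (Theorems \ref{thm:phase} and \ref{thm:iterate}). The first statement adds to the list of tasks that are local in the sense of Naor and Stockmeyer \cite{NS}. The second gives a maximal family of vertex-disjoint copies of any fixed connected graph (Theorem \ref{thm:main}). It also gives, deterministically, a matching that is both maximal and a $(1+\epsilon)$-approximation, for fixed $\epsilon>0$ (Corollary \ref{cor:approx}).

Unlike the algorithms of \cite{BO1,BO2}, ours uses large messages and heavy internal computation, and its constants grow very quickly with $c$. We do not know whether the same bound holds in the $\mathcal{CONGEST}$ model.

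\subsection{Our Techniques}
We would like to imitate the line graph example, using clusters of constant diameter such that a few of them cover each neighborhood. We construct such clusters only for the edges inside the classes of a coloring with polylogarithmically many colors. This reduces the degree to a polylogarithm in $O(1)$ rounds, and $O(\log^* n)$ repetitions make it constant. The construction has three steps.

First, each vertex computes a probability distribution on nearby vertices, so that neighbors of the same color have distributions with constant overlap (Section \ref{sec:overlap}). Each stage in which an edge fails to gain overlap exposes one more independent direction at its endpoints, so $c$ stages suffice. The outcome is a fractional cover of these edges by sets of constant diameter.

Second, we refine it into a fractional cover by sets of constant \emph{independence number} (Section \ref{sec:cover}). Since the diameter is already constant, a purely existential statement is enough here. We prove it by analyzing $c+1$ successive greedy packings, each of which has to cut finely across the previous ones.

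Third, we round the refined cover (Section \ref{sec:cores}). Each vertex splits itself into a constant number of virtual nodes, called cores, which play the role of its two cliques in a line graph. The input graph may have unbounded growth, but in the conflict graph of the cores every ball of radius $2$ has constant independence number. This lets us cluster the cores in constant time.

Several ingredients are borrowed. The cores are clustered by a constant-time variant of the bit competitions of Schneider and Wattenhofer \cite{SW}, which build on Cole and Vishkin \cite{CV}. Distributions are turned into sets by thresholds, as in the rounding of Kleinberg and Tardos \cite{KT}. Extracting dense pieces greedily is reminiscent of the template method in graph coloring \cite{KP}. Running an algorithm with IDs that are only locally unique is a standard device; see \cite{CKP}. The lower bound is a short reduction to the results of Linial \cite{Lin} and Naor \cite{Naor}.

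\subsection{Neighborhood Independence and Clique Covers}
Bounded neighborhood independence has been used for distributed coloring \cite{BE,FK} and for sublinear-time matching \cite{AS}. Fast symmetry breaking is also known under the stronger assumption of bounded diversity, where the edges are covered by cliques and each vertex lies in few of them \cite{BM,KMWe}. In particular, Kuhn, Maus and Weidner \cite{KMWe} compute ruling sets in $O(\log^* n)$ rounds by thinning out the cliques of a cover that is given with the input. Our clusters take the place of such a cover in graphs that may not have one.

\subsection{Model and Notation}
In the $\LOCAL$ model, vertices exchange messages of any size with their neighbors in synchronous rounds, and internal computation is free. They have distinct IDs in $\{0,\dots,m-1\}$, where $4\le m\le n^{O(1)}$, and they know $m$ and the constant $c\ge1$. Sections \ref{sec:overlap}--\ref{sec:cores} and Theorem \ref{thm:phase} do not use the upper bound on $m$. Constants may depend on $c$, and in Sections \ref{sec:match} and \ref{sec:lower} also on the other fixed parameters. We write $\log x$ for $\max\{1,\log_2x\}$ and $\log^{(k)}$ for its $k$-fold iterate. The closed neighborhood of $v$ is $N[v]$.

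Throughout, $G$ has neighborhood independence at most $c$, and hence so do its induced subgraphs. A \emph{$c$-set} is a set of vertices that contains no independent set of size $c+1$. Every subset of a closed neighborhood is a $c$-set.

\section{Overlapping Distributions in Dense Graphs}\label{sec:overlap}

The \emph{overlap} of two probability distributions on $V$ is $\ov(\mu,\mu')=\sum_{p\in V}\min\{\mu(p),\mu'(p)\}$. It is concave in each argument. Also, if $\mu\ge\rho/3$ and $\mu'\ge\rho'/3$ pointwise, then $\ov(\mu,\mu')\ge\ov(\rho,\rho')/3$.

Our first procedure maintains a set of unresolved edges and a distribution at each vertex. In each stage, a vertex averages three distributions: its own, the uniform one on its unresolved neighbors, and the mean of those neighbors' distributions. An edge is resolved when its endpoints overlap enough, or when their unresolved degrees have different binary lengths. Algorithm \ref{alg:overlap} gives the details, with
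\[
\eta=(c+1)^{-2},\qquad \delta_i=(\eta/12)^i,\qquad \delta=\delta_c .
\]

\begin{algorithm}[H]
\caption{Overlapping Distributions}\label{alg:overlap}
\begin{algorithmic}[1]
\State $E_0\gets E$; for each $v$, let $\nu_v^0$ be the point mass at $v$
\For{$i=1,\dots,c$, each vertex $v$ in parallel}
\State $S_i(v)\gets\{u: uv\in E_{i-1}\}$ and $\ell_i(v)\gets\lceil\log_2(|S_i(v)|+1)\rceil$
\State $\mu_v^i\gets$ the uniform distribution on $S_i(v)$, or the point mass at $v$ if $S_i(v)=\emptyset$
\State $\nu_v^i\gets\frac13\big(\nu_v^{i-1}+\mu_v^i+\sum_z\mu_v^i(z)\,\nu_z^{i-1}\big)$
\State $E_i\gets\{uv\in E_{i-1}:\ \ell_i(u)=\ell_i(v)\text{ and }\ov(\nu_u^i,\nu_v^i)<\delta_i\}$
\EndFor
\State each $v$ outputs the color $\chi(v)=(\ell_1(v),\dots,\ell_c(v))$ and the distribution $\nu_v=\nu_v^c$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:resolved}
Let $0\le i\le c$. If $uv\in E\setminus E_i$ and $u,v$ agree on $\ell_1,\dots,\ell_i$, then $\ov(\nu_u^i,\nu_v^i)\ge\delta_i$.
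\end{lemma}
\begin{proof}
The edge was removed in some stage $j\le i$ because the overlap was at least $\delta_j$. Each later stage preserves at least a third of the overlap, and divides the threshold by more than $3$.
\end{proof}

\begin{lemma}\label{lem:private}
If $1\le i\le c$ and $uv\in E_i$, then $\mu_v^i(N[u])<\eta$.
\end{lemma}
\begin{proof}
The sets $S_i(u)$ and $S_i(v)$ are nonempty, and their sizes are within a factor $2$ of each other. Suppose that $\mu_v^i(N[u])\ge\eta$. We show that $\ov(\nu_u^i,\nu_v^i)\ge\delta_i$, which contradicts $uv\in E_i$.

If $\mu_v^i(S_i(u))\ge\eta/2$, then $\ov(\mu_u^i,\mu_v^i)\ge\eta/4$, and so $\ov(\nu_u^i,\nu_v^i)\ge\eta/12\ge\delta_i$.

Otherwise the set $Z=(S_i(v)\cap N[u])\setminus S_i(u)$ has $\mu_v^i(Z)\ge\eta/2$. Let $z\in Z$. Both $uv$ and $vz$ are in $E_{i-1}$, so $u$ and $z$ agree on $\ell_1,\dots,\ell_{i-1}$. Moreover, $z=u$ or $uz\in E\setminus E_{i-1}$. In either case $\ov(\nu_u^{i-1},\nu_z^{i-1})\ge\delta_{i-1}$, using Lemma \ref{lem:resolved} in the second. By concavity,
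\[
\ov\Big(\nu_u^{i-1},\ \sum_z\mu_v^i(z)\nu_z^{i-1}\Big)\ge\eta\delta_{i-1}/2 .
\]
Hence $\ov(\nu_u^i,\nu_v^i)\ge\eta\delta_{i-1}/6\ge\delta_i$.
\end{proof}

\begin{theorem}\label{thm:overlap}
Algorithm \ref{alg:overlap} takes $O(1)$ rounds and uses at most $(\log m+2)^c$ colors. Each $\nu_v$ is supported within distance $c$ of $v$, and $\ov(\nu_u,\nu_v)\ge\delta$ for every edge $uv$ with $\chi(u)=\chi(v)$.
\end{theorem}
\begin{proof}
The bounds on the time, the colors and the supports are immediate. By Lemma \ref{lem:resolved}, it remains to prove that $E_c=\emptyset$. Suppose that $S_{c+1}(v)=\{u:uv\in E_c\}$ is nonempty for some $v$. Choose $z_i\in S_i(v)$ uniformly and independently, for $i=1,\dots,c+1$. For $i<j$ we have $vz_j\in E_i$, so Lemma \ref{lem:private} gives $\Pr[z_i\in N[z_j]]<\eta$. Since $\binom{c+1}{2}\eta<1$, some choice yields $c+1$ distinct and pairwise non-adjacent neighbors of $v$, which is impossible.
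\end{proof}

\section{Fractional Covers by Sets of Bounded Independence}\label{sec:cover}

We first prove a combinatorial statement that involves no communication. Later we apply it to many induced subgraphs, each contained in a ball of radius $c$. Set
\[
\beta=\frac1{3(c+1)^2},\qquad \varepsilon_j=\beta^{5(j-1)},\qquad K=\beta^{-5c}.
\]
Let $U\subseteq V$, and let $\cP$ be a family of nonempty $c$-sets. The pair $(U,\cP)$ is \emph{admissible} if
\begin{itemize}
\item every vertex lies in at most $c$ members of $\cP$, and
\item every $c$-set $Q\subseteq U$ with $|Q|\ge K$ has two distinct vertices in a common member of $\cP$.
\end{itemize}
Our aim is an admissible pair in which $U$ contains a constant fraction of the vertices.

We build families $\Pi_1,\dots,\Pi_{c+1}$, in this order, and call their members \emph{parts}. A nonempty $c$-set $Z$ is \emph{$j$-spread} if $|Z\cap P|\le\varepsilon_j|Z|$ for every $P\in\Pi_1\cup\dots\cup\Pi_{j-1}$. To build $\Pi_j$, start with the empty family. As long as some $j$-spread set is disjoint from all parts of $\Pi_j$, add a largest such set. Let $s_j(v)$ be the size of the part of $\Pi_j$ that contains $v$, or $0$ if there is none. Put $s_0\equiv0$. Then
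\begin{equation}\label{eq:greedy}
\text{every $j$-spread set $Z$ contains a vertex $z$ with } s_j(z)\ge|Z|.
\end{equation}
Indeed, some part of $\Pi_j$ meets $Z$, and $Z$ was still available when the first such part was chosen.

For a vertex $v$ in a part $P\in\Pi_j$, define
\[
L_j(v)=\{z\in P\cap N[v]:\ s_{j-1}(z)\le s_{j-1}(v)\}.
\]
Call $v$ \emph{covered} if $s_j(v)>0$ for all $1\le j\le c+1$. Call a covered vertex \emph{good} if $|L_j(v)|\ge\beta s_j(v)$ and $s_i(v)\ge\beta s_j(v)$ for all $1\le i\le j\le c+1$.

\begin{lemma}\label{lem:good}
At most $\frac32c(c+1)\beta n$ covered vertices are not good.
\end{lemma}
\begin{proof}
Fix $P\in\Pi_j$, and let $Y=\{v\in P:|L_j(v)|<\beta|P|\}$. Repeatedly pick a remaining vertex $v$ of $Y$ with the largest $s_{j-1}$, and delete it and its remaining neighbors from $Y$. The deleted vertices lie in $L_j(v)$, so there are fewer than $\beta|P|$ of them. The picked vertices are independent in the $c$-set $P$. Therefore $Y$ had at most $c\beta|P|$ vertices.

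Next fix $i<j$, and let $Z=\{v\in P:s_i(v)<\beta|P|\}$. Suppose that $|Z|\ge\beta|P|$. Every part of $\Pi_1\cup\dots\cup\Pi_{i-1}$ meets $Z$ in at most $\varepsilon_j|P|\le(\varepsilon_j/\beta)|Z|\le\varepsilon_i|Z|$ vertices, so $Z$ is $i$-spread. By \eqref{eq:greedy}, some $z\in Z$ has $s_i(z)\ge|Z|\ge\beta|P|$, contrary to the definition of $Z$. Thus $|Z|<\beta|P|$.

Summing over the parts and the indices gives at most $\big(c(c+1)+\binom{c+1}2\big)\beta n$ vertices.
\end{proof}

The next lemma is the heart of the argument. If a vertex $x$ is adjacent to much of $L_j(v)$ for many vertices $v$ of one earlier part, then $N[x]$ contains a large spread set that the greedy rule should have preferred.

\begin{lemma}\label{lem:heavy}
Let $1\le i<j\le c+1$, $S\in\Pi_i$ and $x\in V$. At most $\beta^2|S|$ good vertices $v\in S$ satisfy $|L_j(v)\cap N[x]|\ge\beta^2s_j(v)$.
\end{lemma}
\begin{proof}
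Let $Y$ be the set of these vertices, and assume that it is nonempty. Let $t$ be the total size of the parts of $\Pi_j$ that meet $Y$. These parts are disjoint and $j$-spread. Hence their union meets each part of $\Pi_1\cup\dots\cup\Pi_{j-1}$ in at most $\varepsilon_jt$ vertices. Applied to $S$, this gives $|Y|\le\varepsilon_jt$.

The set $Z=\bigcup_{v\in Y}(L_j(v)\cap N[x])$ lies in that union, and $|Z|\ge\beta^2t$. It is a $c$-set, because $Z\subseteq N[x]$. It is $(j-1)$-spread, because $\varepsilon_jt\le\varepsilon_j\beta^{-2}|Z|\le\varepsilon_{j-1}|Z|$. By \eqref{eq:greedy}, there are $v\in Y$ and $z\in L_j(v)$ with
\[
|Z|\le s_{j-1}(z)\le s_{j-1}(v)\le s_i(v)/\beta=|S|/\beta .
\]
The second inequality uses the definition of $L_j(v)$, and the third uses that $v$ is good and $i\le j-1$. Consequently $|Y|\le\varepsilon_j\beta^{-3}|S|\le\beta^2|S|$, as $j\ge2$.
\end{proof}

\begin{lemma}\label{lem:admissible}
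There is an admissible pair $(U,\cP)$ with $|U|\ge\beta n$.
\end{lemma}
\begin{proof}
For $1\le j\le c+1$ let $U_j=\{v:s_j(v)=0\}$. The pair $(U_j,\Pi_1\cup\dots\cup\Pi_{j-1})$ is admissible. Indeed, a $c$-set of size at least $K\ge1/\varepsilon_j$ with no two vertices in a common earlier part is $j$-spread, so by \eqref{eq:greedy} it is not contained in $U_j$.

Suppose that $|U_j|<\beta n$ for every $j$. By Lemma \ref{lem:good}, at most $(c+1)\beta n+\frac32c(c+1)\beta n\le n/2$ vertices are not good. Choose a good vertex $v$ uniformly. Then choose $z_j\in L_j(v)$ uniformly and independently, for $j=1,\dots,c+1$.

Fix $i<j$. Call a pair $(u,x)$ heavy if $u$ is good and $|L_j(u)\cap N[x]|\ge\beta^2s_j(u)$. The vertices $v$ and $z_i$ lie in a common part of $\Pi_i$. For $S\in\Pi_i$, Lemma \ref{lem:heavy} shows that $S\times S$ contains at most $\beta^2|S|^2$ heavy pairs. Each of them equals $(v,z_i)$ with probability at most $\frac2n\cdot\frac1{\beta|S|}$. Summing over $S$, the pair $(v,z_i)$ is heavy with probability at most $2\beta$. Given a value of $(v,z_i)$ that is not heavy, we have $z_j\in N[z_i]$ with probability at most $\beta$, because $|L_j(v)|\ge\beta s_j(v)$.

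Thus $\Pr[z_j\in N[z_i]]\le3\beta$. Since $3\beta\binom{c+1}2<1$, some choice gives an independent set of size $c+1$ in $N[v]$, which is impossible.
\end{proof}

By duality, we can turn this into a statement about every large $c$-set. Let $K_1=2K/\beta$.

\begin{lemma}\label{lem:random}
Every graph of neighborhood independence at most $c$ has a random family $\cP$ of nonempty $c$-sets, with each vertex in at most $c$ members, such that the following holds. For every $c$-set $Q$ with $|Q|\ge K_1$, with probability at least $\beta/2$ two distinct vertices of $Q$ lie in a common member of $\cP$.
\end{lemma}
\begin{proof}
Let $w$ assign nonnegative integer weights to the vertices. Replace each $v$ by a clique of $w(v)$ copies, and join all copies of adjacent vertices. The neighborhood independence is still at most $c$, so Lemma \ref{lem:admissible} gives an admissible pair $(U',\cP')$ in the new graph with $|U'|\ge\beta w(V)$. Let $U$ consist of the vertices that have a copy in $U'$, and identify each of them with one such copy. The nonempty traces of $\cP'$ on these copies form a family $\cP$. The pair $(U,\cP)$ is admissible in the original graph, and $w(U)\ge|U'|\ge\beta w(V)$.

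Since this holds for all $w$, the minimax theorem gives a random admissible pair $(U,\cP)$ with $\Pr[v\in U]\ge\beta$ for every $v$. We may assume that $|Q|=K_1$. Then
\[
2K\le\mathbb E|Q\cap U|\le K+K_1\Pr[|Q\cap U|\ge K].
\]
So $|Q\cap U|\ge K$ with probability at least $\beta/2$, and then admissibility provides the two vertices.
\end{proof}

We now return to the network, and run Algorithm \ref{alg:overlap}. For a color $\gamma$, a vertex $p$ and a threshold $t\in(0,1]$, let
\[
V_{\gamma,p,t}=\{v:\ \chi(v)=\gamma,\ \nu_v(p)\ge t\}.
\]
This set lies within distance $c$ of $p$, and it takes finitely many values as $t$ varies. For each value, $p$ computes the distribution of a random family $\cP_{\gamma,p,t}$ given by Lemma \ref{lem:random} for the induced subgraph. No sampling takes place. Put $q=\lceil2cK_1/\delta\rceil$ and $\sigma=2cq^2/(\beta\delta)$, and give each set $X\subseteq V$ the weight
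\[
\lambda(X)=\mathbf 1_{|X|=1}+\sigma\sum_{\gamma,p}\int_0^1\Pr[X\in\cP_{\gamma,p,t}]\,dt .
\]
Sets of positive weight are called \emph{groups}. Each group is a $c$-set, is monochromatic under $\chi$, and has its vertices within distance $2c$ of each other. For a collection $B$ of groups, $\lambda(B)$ is its total weight. Let $A_v$ be the collection of groups that contain $v$.

\begin{theorem}\label{thm:cover}
There is an integer constant $W$ such that $1\le\lambda(A_v)\le W$ for all $v$, and every monochromatic $c$-set $Q$ has a collection $M(Q)$ of groups with
\[
\lambda(M(Q))\le W\qquad\text{and}\qquad\lambda(A_u\cap M(Q))\ge1\quad\text{for all }u\in Q .
\]
In $O(1)$ rounds, each $v$ can compute $A_v$, the collections $M(X)$ for $X\in A_v$, and the weights of their groups.
\end{theorem}
\begin{proof}
The singleton $\{v\}$ gives $\lambda(A_v)\ge1$. Also $\lambda(A_v)\le1+\sigma c\sum_p\nu_v(p)=1+\sigma c$. Call $u$ and $v$ \emph{linked} if $\lambda(A_u\cap A_v)\ge1$. Every vertex is linked to itself.

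We claim that every $c$-set $Q$ of size $q$ and of a single color $\gamma$ has two distinct linked vertices. By Tur\'an's theorem, at least $q^2/c$ ordered pairs $(u,v)\in Q^2$ are equal or adjacent. Write $n_{p,t}=|Q\cap V_{\gamma,p,t}|$. By Theorem \ref{thm:overlap},
\[
\sum_p\int_0^1n_{p,t}\,dt=q,\qquad\quad \sum_p\int_0^1n_{p,t}^2\,dt=\sum_{u,v\in Q}\ov(\nu_u,\nu_v)\ge\frac{\delta q^2}c .
\]
Let $y=\sum_p\int_0^1\mathbf 1_{n_{p,t}\ge K_1}\,dt$. Then $\delta q^2/c\le K_1q+yq^2$, and so $y\ge\delta/(2c)$. Whenever $n_{p,t}\ge K_1$, Lemma \ref{lem:random} applies to $Q\cap V_{\gamma,p,t}$. Hence the sum of $\lambda(A_u\cap A_v)$ over the unordered pairs of distinct vertices of $Q$ is at least $\sigma y\beta/2\ge q^2/2$. There are fewer than $q^2/2$ pairs, and the claim follows.

Now let $Q$ be any monochromatic $c$-set. Choose a maximal set $I\subseteq Q$ of pairwise unlinked vertices, greedily by ID. Then $|I|<q$, and every vertex of $Q$ is linked to a vertex of $I$. Take $M(Q)=\bigcup_{u\in I}A_u$ and $W=\lceil q(1+\sigma c)\rceil$. All the objects that $v$ has to compute are determined by a ball of constant radius around $v$.
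\end{proof}

\section{From Fractional Covers to Clusters}\label{sec:cores}

Each group $X$ is itself a monochromatic $c$-set, so $M(X)$ is defined. We use this to split $A_v$ into well-connected pieces. For a nonempty collection $B$ of groups, let
\[
\theta(B)=\min_{X\in B}\lambda(B\cap M(X)),\qquad\quad\varphi(B)=\lambda(B)-4W\theta(B).
\]
Theorem \ref{thm:cover} gives $\theta(A_v)\ge1$. A \emph{core of $v$} is a nonempty $B\subseteq A_v$ such that $\theta(B)\ge1/2$, and $\varphi(B)\le\varphi(B')$ for all nonempty $B'\subseteq B$. Put $a=1/(16W)$. Two cores $B,B'$, possibly of different vertices, \emph{conflict} if $\lambda(B\cap B')\ge a$. Every core conflicts with itself, since $\lambda(B)\ge\theta(B)$.

\begin{lemma}\label{lem:cores}
(1) Every nonempty $B_0\subseteq A_v$ with $\theta(B_0)\ge3/4$ contains a core of $v$.

(2) Let $Z$ be a collection of groups. In a family of pairwise non-conflicting cores, at most $\lambda(Z)/a^2$ members $B$ satisfy $\lambda(B\cap Z)\ge a/2$.
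\end{lemma}
\begin{proof}
(1) Let $B$ minimize $\varphi$ among the nonempty subsets of $B_0$. From $\varphi(B)\le\varphi(B_0)$ we get $\theta(B)\ge\theta(B_0)-\lambda(B_0)/(4W)\ge1/2$.

(2) Suppose that a group $X$ lies in $8W$ members of the family. Each of them has weight at least $1/2$ inside $M(X)$. By inclusion--exclusion, $\lambda(M(X))\ge4W-(8W)^2a/2=2W$, which is false. So the sum of $\lambda(B\cap Z)$ over the family is at most $8W\lambda(Z)=\lambda(Z)/(2a)$, and the bound follows.
\end{proof}

Next we show that a collection that meets a core substantially can be enlarged, by a constant factor, to contain almost all of that core. The enlargement is used only in the analysis.

\begin{lemma}\label{lem:star}
There is an integer constant $\Lambda$ such that every collection $Z$ of groups has a superset $Z^*$ with $\lambda(Z^*)\le\Lambda\lambda(Z)$ and the following properties.

(1) If $\lambda(A_u\cap Z)\ge a$, then $Z^*$ contains a core of $u$.

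(2) If $B$ is a core and $\lambda(B\cap Z)\ge a$, then $\lambda(B\setminus Z^*)\le a/2$.
\end{lemma}
\begin{proof}
Let $\tau=a^4/(2W)$ and $L=W/\tau$, which is an integer. Set $Z_0=Z$ and
\[
Z_{i+1}=Z_i\cup\big\{Y:\ \lambda(\{X\in Z_i:Y\in M(X)\})\ge\tau\big\},\qquad Z^*=Z_L .
\]
Double counting gives $\tau\lambda(Z_{i+1}\setminus Z_i)\le\sum_{X\in Z_i}\lambda(X)\lambda(M(X))\le W\lambda(Z_i)$. So we may take $\Lambda=(1+L)^L$.

Let $B\subseteq A_u$ satisfy $\lambda(B\cap Z)\ge a$. We claim that some nonempty $B'\subseteq B\cap Z^*$ has $\theta(B')\ge\theta(B)-2a^2$. Write $B_i=B\cap Z_i$. Since $\lambda(B)\le W$, there is an $i<L$ with $\lambda(B_{i+1}\setminus B_i)\le\tau$. For this $i$,
\[
\sum_{X\in B_i}\lambda(X)\,\lambda\big((B\setminus B_i)\cap M(X)\big)\le W\tau+W\tau=a^4 .
\]
The first term accounts for the groups of $B_{i+1}\setminus B_i$. The second accounts for the groups $Y\in B\setminus B_{i+1}$, each of which has $\lambda(\{X\in B_i:Y\in M(X)\})<\tau$. Let $J$ consist of those $X\in B_i$ with $\lambda((B\setminus B_i)\cap M(X))>a^2$. Then $\lambda(J)\le a^2<a\le\lambda(B_i)$, so $B'=B_i\setminus J$ is nonempty. Every $X\in B'$ has $\lambda(B'\cap M(X))\ge\theta(B)-a^2-\lambda(J)$. This proves the claim.

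For (1), apply the claim to $B=A_u$. Then $\theta(B')\ge1-2a^2\ge3/4$, and Lemma \ref{lem:cores}(1) applies. For (2), the inequality $\varphi(B)\le\varphi(B')$ gives $\lambda(B)-\lambda(B')\le4W\cdot2a^2=a/2$.
\end{proof}

Each vertex $v$ now picks a maximal family of pairwise non-conflicting cores of $v$. By Lemma \ref{lem:cores}, this family is nonempty and has at most $h=W/a^2$ members. List it as $B_{v,1},\dots,B_{v,h}$, with repetitions if necessary. The \emph{core graph} $\Gamma$ has the nodes $(v,i)$, for $v\in V$ and $1\le i\le h$. Two distinct nodes are adjacent if their cores conflict. The vertex $v$ is the \emph{host} of $(v,i)$. Hosts of adjacent nodes lie in a common group, so they are within distance $2c$. Hence a round of $\Gamma$ can be simulated in $O(1)$ rounds of $G$. Let $f=\Lambda W/a^2$.

\begin{lemma}\label{lem:gamma}
(1) No ball of radius $2$ in $\Gamma$ contains more than $f$ independent nodes.

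(2) For each vertex $v$ there is a set $T_v$ of nodes, with no more than $f$ independent nodes, that contains a node hosted by $u$ for every $u\in N[v]$ with $\chi(u)=\chi(v)$.
\end{lemma}
\begin{proof}
(1) Let $B$ be the core of the center, and let $B''$ be the core of a node of the ball. Some core $B'$ conflicts with both. By Lemma \ref{lem:star}(2) with $Z=B$, we have $\lambda(B'\setminus B^*)\le a/2$. Hence $\lambda(B''\cap B^*)\ge a/2$. Since $\lambda(B^*)\le\Lambda W$, Lemma \ref{lem:cores}(2) gives the bound.

(2) Let $Q=\{u\in N[v]:\chi(u)=\chi(v)\}$ and $Z=M(Q)$. Let $T_v$ consist of the nodes whose core $B$ has $\lambda(B\cap Z^*)\ge a$. Lemma \ref{lem:cores}(2) bounds its independence number by $f$. For $u\in Q$ we have $\lambda(A_u\cap Z)\ge1$, so $Z^*$ contains a core of $u$, by Lemma \ref{lem:star}(1). By maximality, that core conflicts with some $B_{u,i}$. Then $(u,i)\in T_v$.
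\end{proof}

It remains to cluster $\Gamma$. Its nodes have distinct IDs of $b=\lceil\log(mh)\rceil$ bits, which we number $1,\dots,b$ from the most significant. In each stage of Algorithm \ref{alg:leaders}, a node compares the smallest ID within distance $1$ with the smallest ID within distance $2$, and records the first bit in which they differ. It then drops its edges to nodes with a different record.

\begin{algorithm}[H]
\caption{Colors and Leaders in the Core Graph}\label{alg:leaders}
\begin{algorithmic}[1]
\State $\Gamma_1\gets\Gamma$
\For{$t=1,\dots,f+1$, each node $x$ in parallel}
\State $g_t(x)\gets$ the smallest ID at distance at most $1$ from $x$ in $\Gamma_t$
\State $g'_t(x)\gets$ the smallest ID at distance at most $2$ from $x$ in $\Gamma_t$
\State $p_t(x)\gets$ the position of the first bit in which $g_t(x)$ and $g'_t(x)$ differ, or $0$ if they are equal
\State $\Gamma_{t+1}\gets\Gamma_t$ without the edges $xy$ that have $p_t(x)\ne p_t(y)$
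\EndFor
\State $\psi(x)\gets(p_1(x),\dots,p_{f+1}(x))$
\State the \emph{leader} of $x$ is the node with ID $g_t(x)$, for the first $t$ with $p_t(x)=0$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:leaders}
Every node has a leader, which is the node itself or a neighbor of it in $\Gamma$. Adjacent nodes with the same value of $\psi$ have the same leader.
\end{lemma}
\begin{proof}
Let $xy$ be an edge of $\Gamma_{t+1}$, and let $p=p_t(x)=p_t(y)$. We have $g'_t(x)\le g_t(y)$ and $g'_t(y)\le g_t(x)$. If $p=0$, then $g_t(x)=g_t(y)$. This proves the second assertion, once leaders are known to exist. If $p>0$, the same inequalities show that $g_t(x)$ and $g_t(y)$ agree on their first $p-1$ bits. Bit $p$ equals $1$ in both, since $g'_t<g_t$ at $x$ and at $y$.

Suppose that $p_t(x)>0$ for all $1\le t\le f+1$. Let $y_t$ be the node with ID $g'_t(x)$, and let $C_t$ be the component of $x$ in $\Gamma_t$. All nodes of $C_t$ agree on $p_1,\dots,p_{t-1}$, so $C_t$ is an induced subgraph of $\Gamma$. It contains $y_t$. By the previous paragraph, the first $p_t(x)$ bits of $g_t$ are constant on $C_{t+1}$. Thus $g_t(y)>g'_t(x)$ for every $y\in C_{t+1}$. It follows that $y_t$ is neither in $C_{t+1}$ nor adjacent to it in $\Gamma$. As $y_s\in C_{t+1}$ for all $s>t$, the nodes $y_1,\dots,y_{f+1}$ are distinct and independent. They lie within distance $2$ of $x$, contrary to Lemma \ref{lem:gamma}(1).
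\end{proof}

Define the \emph{class} of a vertex $v$ to be $(\chi(v),\psi(v,1),\dots,\psi(v,h))$. For $1\le i\le h$, partition $V$ into \emph{$i$-clusters}, where $u$ and $v$ are in the same $i$-cluster if $(u,i)$ and $(v,i)$ have the same leader. We obtain the following structure.

\begin{theorem}\label{thm:clusters}
In a graph of neighborhood independence at most a constant $c$, one can compute deterministically, in $O(1)$ rounds, a partition of $V$ into $(\log m)^{O(1)}$ classes and $h=O(1)$ partitions of $V$ into clusters. Each cluster lies within distance $2c$ of a vertex known to its members. For every $v$, the neighbors of $v$ in its own class are covered by at most $hf=O(1)$ clusters.
\end{theorem}
\begin{proof}
There are at most $(\log m+2)^c(b+1)^{(f+1)h}$ classes. A cluster lies within distance $2c$ of the host of its leader. Let $u$ be a neighbor of $v$ in the class of $v$. By Lemma \ref{lem:gamma}(2), $(u,i)\in T_v$ for some $i$. For a fixed $i$, all these nodes have $\psi(u,i)=\psi(v,i)$. By Lemma \ref{lem:leaders}, those with different leaders are non-adjacent. So they have at most $f$ different leaders, and their hosts lie in at most $f$ of the $i$-clusters.
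\end{proof}

\section{Matching and Packing in Graphs of Bounded Neighborhood Independence}\label{sec:match}

Fix a constant $r\ge2$. For matchings, $r=2$. We select disjoint $r$-cliques, and call a vertex \emph{free} as long as it lies in none of them. Algorithm \ref{alg:phase} goes over the $h$ partitions, in the way that the line graph example went over the first and the second cliques.

\begin{algorithm}[H]
\caption{One Phase of Degree Reduction}\label{alg:phase}
\begin{algorithmic}[1]
\State compute the clusters of Theorem \ref{thm:clusters}
\For{$i=1,\dots,h$}
\State each $i$-cluster, in parallel, selects a maximal family of disjoint $r$-cliques among its free vertices
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:phase}
For constants $c$ and $r$ there are constants $T$ and $C$ with the following property. In a graph of neighborhood independence at most $c$ with distinct IDs smaller than $m$, where $m\ge4$, Algorithm \ref{alg:phase} takes at most $T$ rounds. It selects disjoint $r$-cliques, and the free vertices induce a graph of maximum degree at most $(\log m)^C$.
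\end{theorem}
\begin{proof}
For each $i$ the $i$-clusters are disjoint, and each of them is handled in $O(1)$ rounds by the host of its leader. At the end, no cluster contains an $r$-clique of free vertices. The free neighbors of a vertex $v$ in one cluster form a $c$-set with no $r$-clique. By Ramsey's theorem there are at most $2^{c+r}$ of them. By Theorem \ref{thm:clusters}, the free vertices of each class therefore induce a graph of maximum degree at most $D_0=hf2^{c+r}$.

A $c$-set that induces maximum degree at most $D_0$ has at most $c(D_0+1)$ vertices. So every vertex has at most $c(D_0+1)$ free neighbors in each class, including the classes other than its own. Multiplying by the number of classes gives the bound.
\end{proof}

To repeat the phase with a gain, we must also shorten the IDs. We use Linial's color reduction \cite{Lin}: given a proper $m$-coloring and a known bound $d$ on the maximum degree, one round suffices to compute a proper coloring with $O(d^2\log m)$ colors. Iterating it also yields an MIS in $O(\log^* n)$ rounds in graphs of constant degree.

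\begin{theorem}\label{thm:iterate}
For constants $c$ and $r$ there is a constant $D$ such that the following holds for every $k\ge1$. In a graph of neighborhood independence at most $c$, one can select disjoint $r$-cliques deterministically in $O(k)$ rounds, so that the free vertices induce a graph of maximum degree at most $\max\{D,\log^{(k)}m\}$. In particular, $O(\log^* n)$ rounds bring this degree down to at most $D$.
\end{theorem}
\begin{proof}
Let $R=2T+4$, and let $G'$ be the graph induced by the currently free vertices. Call a labeling of $G'$ \emph{valid} if distinct vertices within distance $R$ in $G'$ have distinct labels. Initially the IDs form a valid labeling.

Algorithm \ref{alg:phase} remains correct on $G'$ when valid labels smaller than $m'$, with $m'\ge4$, serve as the IDs. To see this, fix a vertex $v$. The ball of radius $T+2$ around $v$ induces a graph with distinct labels and neighborhood independence at most $c$, so Theorem \ref{thm:phase} applies to it. The vertices of $N_{G'}[v]$ have the same $T$-round views, and hence the same outputs, in this graph as in $G'$. Therefore, if $v$ outputs a clique, all members of the clique output it too. If $v$ stays free, at most $(\log m')^C$ of its neighbors stay free.

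After the phase the labeling is still valid, because deleting vertices does not decrease distances. It is thus a proper $m'$-coloring of the $R$-th power of the new $G'$, whose maximum degree is at most $(\log m')^{C(R+1)}$. One round of Linial's reduction on this power takes $R$ rounds in the network. It produces valid labels smaller than $F(m')=\lceil(\log m')^{C'}\rceil$, for a constant $C'$.

Choose a constant $D\ge4$ such that $F(x)\le x$ and $F(F(x))\le\log x$ for all $x>D$. Starting with $m'=m$, repeat the phase and the relabeling $2k$ times, stopping early if $m'\le D$. At the end $m'\le\max\{D,\log^{(k)}m\}$. The labels in each closed neighborhood of $G'$ are distinct, so all degrees in $G'$ are less than $m'$. For the last assertion take $k=\log^*m=O(\log^* n)$.
\end{proof}

For a graph $H$, a \emph{maximal $H$-packing} is a family of vertex-disjoint subgraphs isomorphic to $H$, not necessarily induced, such that the unused vertices contain no further copy of $H$. A maximal $K_2$-packing is a maximal matching. We arrive at our main result.

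\begin{theorem}\label{thm:main}
For every constant $c$, a maximal matching of a graph of neighborhood independence at most $c$ can be computed deterministically in $O(\log^* n)$ rounds of the $\LOCAL$ model. The same holds for a maximal $H$-packing, for every fixed connected graph $H$ with at least two vertices.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:iterate} with $r=|V(H)|$, and take a copy of $H$ in each selected clique. The free vertices induce a graph of constant degree. Form an auxiliary graph whose nodes are the copies of $H$ on free vertices, where two copies are adjacent if they share a vertex. Since $H$ is connected, the auxiliary graph has constant degree, and each of its rounds can be simulated in $O(1)$ rounds. The original IDs give its nodes IDs of $O(\log n)$ bits. Compute an MIS of it in $O(\log^* n)$ rounds, and add these copies to the packing.
\end{proof}

With large cliques, the matching can also be made almost maximum. We use a result of Even, Medina and Ron \cite{EMR}: in graphs of constant degree, for any fixed $\epsilon>0$, a $(1+\epsilon)$-approximate maximum matching can be computed deterministically in $O(\log^* n)$ rounds.

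\begin{corollary}\label{cor:approx}
For constants $c$ and $\epsilon>0$, in graphs of neighborhood independence at most $c$, one can compute deterministically in $O(\log^* n)$ rounds a maximal matching that is a $(1+\epsilon)$-approximate maximum matching.
\end{corollary}
\begin{proof}
Discard the isolated vertices, and let $n_0$ be the number of the others. Let $M^*$ be a maximum matching. The vertices that it misses are independent, and each has a matched neighbor. Hence $n_0\le2(c+1)|M^*|$.

Apply Theorem \ref{thm:iterate} with a large constant $r$, so that the set $U$ of free vertices induces maximum degree at most $D$. Every vertex of $G$ has at most $d=c(D+1)$ neighbors in $U$. So the set $U'$ of vertices of $U$ whose degree in $G$ exceeds $dr$ has size at most $n_0/r$. Let $G_0$ consist of the edges inside the selected cliques, and of the edges that meet $U$ and avoid $U'$. It has constant degree.

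Keep the edges of $M^*$ that meet $U$ and avoid $U'$. This uncovers at most $2n_0/r$ vertices of $U$. Then pair up the uncovered vertices inside each clique, which misses at most $n_0/r$ vertices outside $U$. The result is a matching of $G_0$ that covers at least $2|M^*|-3n_0/r$ vertices. Its size is thus at least $(1-3(c+1)/r)|M^*|$.

Run the algorithm of \cite{EMR} on $G_0$ with the parameter $\epsilon/2$. For $r$ large enough, its output is a $(1+\epsilon)$-approximation for $G$. Extend it to a maximal matching by applying Theorem \ref{thm:main} to the unmatched vertices.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Coloring an oriented $n$-cycle with three colors takes $\Omega(\log^* n)$ rounds deterministically \cite{Lin}, and also for randomized algorithms that succeed with high probability \cite{Naor}. It is well known that this implies the same bound for maximal matching. The reduction below covers all the packing problems of Theorem \ref{thm:main}.

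\begin{theorem}\label{thm:lower}
Let $H$ be a fixed connected graph with $r\ge2$ vertices. Computing a maximal $H$-packing in graphs of neighborhood independence at most $2$ requires $\Omega(\log^* n)$ rounds, even for randomized algorithms that succeed with high probability.
\end{theorem}
\begin{proof}
Let $G$ be the $(r-1)$-th power of a long oriented cycle. Each neighborhood in $G$ is a union of two cliques, and a round of $G$ can be simulated in $r-1$ rounds of the cycle. Suppose that a maximal $H$-packing of $G$ is given. Any $r$ consecutive vertices form a clique, so the packing uses one of them. The vertices of one copy of $H$ are within distance $r^2$ of each other along the cycle.

Mark the vertex of smallest ID in each copy. Each copy has a marked and an unmarked vertex, so every vertex is within distance $r+r^2$ of vertices of both kinds. Hence the maximal runs of marked vertices, and of unmarked vertices, have constant length. Color each vertex by its kind and by its position in its run. This is a proper $O(1)$-coloring of the cycle, which can be reduced to three colors in $O(1)$ further rounds. The lower bounds of \cite{Lin,Naor} now apply.
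\end{proof}

\begin{corollary}
For every constant $c\ge2$, both the deterministic and the randomized $\LOCAL$ complexity of maximal matching in graphs of neighborhood independence at most $c$ are $\Theta(\log^* n)$.
\end{corollary}

\end{document}
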